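\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{asmp}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\kl}{kl}

\title{Volume Based Analysis of SGD:\\ Short Proofs for Dynamics and Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Gu, Zhou, Chen and Banerjee bounded the mean and both tails of the change in training loss over one step of stochastic gradient descent (SGD). Their argument invokes concentration on the sphere and the Hanson--Wright inequality. We prove the full theorem, with an explicit constant, from one elementary observation: the cone over the bad noise vectors fits inside an ellipsoid of small volume. The proof quotes no concentration inequality, and it uses no Gaussian vector, moment generating function or union bound. We also give a short proof from first principles of the scale-invariant generalization bound in the same paper.
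\end{abstract}

\section{Introduction}

The curvature of the training loss affects both the progress of SGD and the test error of the model it returns. Li et al.~\cite{li} made both effects quantitative. Their Theorem~1 locates the one-step change in loss and gives Bernstein type bounds on its deviations. Their other results on loss dynamics are built on it, so we take it as the main theorem of their paper. Their generalization bound, Theorem~4, is logically independent of it, and we treat that as well. In both original proofs, the probabilistic work is done by cited results. We therefore ask two questions.

First, \emph{how much concentration theory does the deviation bound need?} We show that the formula for the volume of an ellipsoid is enough. Taylor's theorem bounds the change in loss by a linear form plus a quadratic form in the noise. The inequality $2x\le 1+x^2$ absorbs the linear form into the quadratic one. The cone over the noise vectors at which a quadratic form is large lies in an explicit ellipsoid, and comparing volumes ends the proof. This argument is our main contribution.

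Second, \emph{can the generalization bound be proved as briefly without quoting the PAC-Bayes theorem?} It can. We keep the usual change of measure and apply it to a statistic that is affine in the two risks. Bounding one term of a binomial expansion by the whole sum then replaces both the joint convexity of relative entropy and the estimate of its exponential moment. The saving here is more modest.

Section~\ref{sec:related} reviews earlier proofs and credits the ideas we borrow, and Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:dyn} and~\ref{sec:gen} state and discuss the two theorems, and Section~\ref{sec:conc} concludes. Complete proofs are in Appendices~\ref{app:dyn} and~\ref{app:gen}.

\section{Related Work}\label{sec:related}

\textbf{Quadratic forms on the sphere.} The Hanson--Wright inequality for a uniform point on a sphere is well known, and we know of three routes to it. The first combines concentration of Lipschitz functions with a theorem of Adamczak~\cite{adamczak}; see~\cite{ppt} for a recent use. The second, for positive semidefinite forms, shows that the point is subgaussian and linearizes the form with an auxiliary Gaussian vector, following Hsu, Kakade and Zhang~\cite{hkz}; see also~\cite{gp}. The third and shortest multiplies the point by an independent radius to make it Gaussian, and compares moment generating functions by Jensen's inequality. It appears, for example, in~\cite[Section~S1.3]{linlu}. The last two routes end with the Gaussian calculation of Laurent and Massart~\cite{lm}, which also allows a linear term~\cite{bechar,hkz}. The elementary proof of Ziemann~\cite{ziemann} concerns independent coordinates.

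\medskip\noindent
\textbf{Volume arguments.} The closest precedent for our method is the bound on a spherical cap obtained by enclosing its cone in a small ball, as in Ball~\cite[Lecture~2]{ball} and Tkocz~\cite{tkocz}. We carry that idea over to quadratic forms. Our volume estimate also follows from Markov's inequality and the classical expression of an inverse determinant as a spherical average (see~\cite{sohl}). We have not seen it used to prove the deviation bound, and we claim only this way of proving the bound as our own.

\medskip\noindent
\textbf{Generalization.} The PAC-Bayes theorem is due to McAllester~\cite{mcallester}, and its $\kl$ form to Langford and Seeger~\cite{ls}. Maurer~\cite{maurer} gave a concise proof for losses in $[0,1]$, with a sharper logarithmic term than the one needed here. Our use of Markov's inequality and a change of measure follows these works, and our randomized rounding is a coupling version of Maurer's reduction to Bernoulli losses. Recovering $\kl$ as a supremum of simpler functions, such as those of Catoni~\cite{catoni}, is also a known idea~\cite{germain,foong}. The rescalings of Section~\ref{sec:gen} come from Dinh et al.~\cite{dinh}. The thresholded posterior, its relative entropy and its scaling rule are from~\cite{li}, as is the Taylor step in Appendix~\ref{app:dyn}.

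\section{Preliminaries}\label{sec:prelim}

Let $S=(z_1,\dots,z_n)\sim\cD^n$ be the training sample. For $\theta\in\R^p$, the training loss is $f(\theta)=\frac1n\sum_i f(\theta;z_i)$, and its Hessian is $H_f(\theta)$. At the iterate $\theta_t$, the sample gradients have mean, covariance and second moment
\[
\mu_t=\nabla f(\theta_t),\qquad
\Sigma_t=\frac1n\sum_{i=1}^n(\nabla f(\theta_t;z_i)-\mu_t)(\nabla f(\theta_t;z_i)-\mu_t)^T,\qquad
M_t=\Sigma_t+\mu_t\mu_t^T .
\]
We use the model of SGD in~\cite{li}. With batch size $m\ge1$ and a step size $\eta_t\ge0$ that may depend on $\theta_t$,
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\eta_t\Big(\mu_t+\tfrac1{\sqrt m}\Sigma_t^{1/2}g\Big),
\end{equation}
where, given $\theta_t$, the vector $g$ is uniform on the sphere of radius $\sqrt p$ in $\R^p$. By symmetry, $\E g=0$ and $\E gg^T=I$. We write
\[
\Delta_t(f)=f(\theta_{t+1})-f(\theta_t),\qquad M_t^{(m)}=\tfrac1m\Sigma_t+\mu_t\mu_t^T .
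\]
For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. A positive number divided by zero is $+\infty$.

\section{SGD Dynamics}\label{sec:dyn}

\subsection{Deviation Bounds for One Step}

The sample $S$ is fixed in this section. Let $R(\theta_t)$ be the set swept out by the right side of \eqref{eq:sgd} as $g$ ranges over the ball of radius $\sqrt p$.

\begin{asmp}[Bounded Hessian]\label{as:hess}
At every point $\theta$ of every segment joining $\theta_t$ to $R(\theta_t)$, the loss $f$ is twice differentiable and $\|H_f(\theta)\|_2\le L$.
\end{asmp}

This is the hypothesis used in the proof in~\cite{li}, which applies the Hessian bound at a point between $\theta_t$ and $\theta_{t+1}$. The wording there mentions only $R(\theta_t)$, a set that need not contain $\theta_t$. The segments have to be understood, since the theorem is false without them (Appendix~\ref{app:seg}).

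\begin{restatable}[Theorem 1 of Li et al.]{theo}{thmdyn}\label{thm:dyn}
Under Assumption~\ref{as:hess}, the update \eqref{eq:sgd} satisfies
\[
-\eta_t\|\mu_t\|_2^2-\frac{\eta_t^2L}{2}\tr M_t
\;\le\;\E[\Delta_t(f)\mid\theta_t]\;\le\;
-\eta_t\|\mu_t\|_2^2+\frac{\eta_t^2L}{2}\tr M_t .
\]
For every $s>0$, with $c=1/144$, it also satisfies
\begin{align*}
P\Big[\Delta_t(f)\ge-\eta_t\|\mu_t\|_2^2+\frac{\eta_t^2L}{2}\tr M_t+s\;\Big|\;\theta_t\Big]
&\le2\exp\Big[-c\min\Big(\frac{s^2}{\alpha_{t,1}^2},\frac{s^2}{\alpha_{t,2}^2},\frac{s}{\alpha_{t,3}}\Big)\Big],\\
P\Big[\Delta_t(f)\le-\eta_t\|\mu_t\|_2^2-\frac{\eta_t^2L}{2}\tr M_t-s\;\Big|\;\theta_t\Big]
&\le2\exp\Big[-c\min\Big(\frac{s^2}{\beta_{t,1}^2},\frac{s^2}{\alpha_{t,2}^2},\frac{s}{\alpha_{t,3}}\Big)\Big],
\end{align*}
where
\begin{align*}
\alpha_{t,1}&=\frac{\eta_t|1-\eta_tL|}{\sqrt m}\|\Sigma_t^{1/2}\mu_t\|_2,&
\beta_{t,1}&=\frac{\eta_t(1+\eta_tL)}{\sqrt m}\|\Sigma_t^{1/2}\mu_t\|_2,\\
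\alpha_{t,2}&=\frac{\eta_t^2L}{2m}\|\Sigma_t\|_F,&
\alpha_{t,3}&=\frac{\eta_t^2L}{2m}\|\Sigma_t\|_2 .
\end{align*}
All these bounds remain true with the smaller quantity $\tr M_t^{(m)}$ in place of $\tr M_t$.
\end{restatable}

The constant $c$ is unspecified in~\cite{li}, and we have not optimized it. The proof, in Appendix~\ref{app:dyn}, makes a single probability estimate:

\begin{restatable}[Cone in an ellipsoid]{lemm}{lemvol}\label{lem:vol}
If $B$ is a symmetric $p\times p$ matrix with $\|B\|_2\le\frac12$, then for every $r\in\R$,
\[
P[g^TBg\ge r]\le\exp\Big(\frac{\tr B-r}{2}+\|B\|_F^2\Big).
\]
\end{restatable}

The reason is that $g$ has fixed length. On the sphere, the lower bound $g^TBg\ge r$ is the same as the upper bound $g^T(I-B)g\le p-r$, and the latter describes an ellipsoid.

\subsection{Comparison with Earlier Proofs}

The proof in~\cite{li} estimates the linear and quadratic parts of the noise separately and joins them by a union bound. Suppose we fill in its two citations with the shortest arguments of Section~\ref{sec:related}. The linear part then needs the cap bound. The quadratic part needs the polar decomposition of a Gaussian vector, Jensen's inequality in the radius, a Gaussian integral, an estimate of a determinant and Chernoff's method. Of this second list we keep only the determinant estimate. One volume comparison, of the kind otherwise spent on the cap bound alone, handles both parts.

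\section{Generalization Bound}\label{sec:gen}

Let $\phi(w;\cdot)$ be the network with weights $w$, and let $\ell(w;z)\in[0,1]$ be a measurable loss of its prediction on the example $z$. This range is implicit in~\cite{li}, where the risks are Bernoulli parameters. The training loss $f$ need not be bounded. For a distribution $\cQ$ on weights, set
\[
\ell(\cQ,S)=\E_{w\sim\cQ}\,\frac1n\sum_{i=1}^n\ell(w;z_i),\qquad
\ell(\cQ,\cD)=\E_{w\sim\cQ}\,\E_{z\sim\cD}\,\ell(w;z).
\]
Let $\kl(a\|q)=a\ln\frac aq+(1-a)\ln\frac{1-a}{1-q}$, where a term with coefficient zero is zero.

\begin{asmp}[Prior and posterior]\label{as:pq}
The prior $\cP=\cN(\theta_0,\diag(\sigma_j^2))$, with all $\sigma_j>0$, does not depend on $S$. The posterior at $\theta$ is $\cQ_\theta=\cN(\theta,\diag(1/\nu_j))$, where $\nu_j=\max\{H_f(\theta)[j,j],\,1/\sigma_j^2\}$.
\end{asmp}

A \emph{rescaling} is a positive diagonal matrix $\Lambda$ with $\phi(\Lambda w;\cdot)=\phi(w;\cdot)$ for all $w$. It acts by sending $\theta$ to $\Lambda\theta$ and the prior to its image under $\Lambda$, after which the posterior is recomputed from Assumption~\ref{as:pq}. This covers the $\alpha$-scale transformations of~\cite{dinh,li}, which multiply the weight layers of a rectified network by positive numbers whose product is one.

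\begin{restatable}[Theorem 4 of Li et al.]{theo}{thmgen}\label{thm:gen}
Under Assumption~\ref{as:pq}, let $\delta\in(0,1)$ and
\[
\Gamma(\theta)=\sum_{j:\,H_f(\theta)[j,j]>1/\sigma_j^2}\ln(\sigma_j^2\nu_j)
\;+\;\sum_{j=1}^p\frac{(\theta[j]-\theta_0[j])^2}{\sigma_j^2}.
\]
With probability at least $1-\delta$ over $S$, every $\theta$ at which $H_f$ is defined satisfies
\[
\kl\big(\ell(\cQ_\theta,S)\,\big\|\,\ell(\cQ_\theta,\cD)\big)
\le\frac{\Gamma(\theta)}{2n}+\frac1n\ln\frac{n+1}{\delta}.
\]
Both sides are unchanged by rescalings.
\end{restatable}

The two sums are the effective curvature and the precision weighted Frobenius norm of~\cite{li}. The proof is in Appendix~\ref{app:gen}. In it, $n+1$ arises as the number of values an error count can take.

\section{Conclusions}\label{sec:conc}

The one-step deviation theorem of Li et al.\ follows from Taylor's theorem, the inequality $2x\le1+x^2$ and the volume of an ellipsoid. The fixed length of the noise makes its coordinates dependent, but it is also what turns the tail event into a volume comparison. The generalization bound follows from the binomial theorem and a change of measure.

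\appendix

\section{SGD Dynamics: Proof of Theorem~\ref{thm:dyn}}\label{app:dyn}

\subsection{Proof of Lemma~\ref{lem:vol}}

\lemvol*

\begin{proof}
Since $g^TBg\le p/2$, we may assume $r<p$. The probability is the fraction of the volume of the ball of radius $\sqrt p$ taken up by the cone
\[
\{\rho y:\ 0\le\rho\le1,\ \|y\|_2=\sqrt p,\ y^TBy\ge r\}.
\]
Every point $x=\rho y$ of this cone satisfies
\[
x^T(I-B)x=\rho^2(p-y^TBy)\le p-r .
\]
So the cone lies in an ellipsoid with semi-axes $\sqrt{(p-r)/(1-\lambda_j)}$, where $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $B$. Comparing volumes,
\[
P[g^TBg\ge r]\le\prod_{j=1}^p\Big(\frac{1-r/p}{1-\lambda_j}\Big)^{1/2}.
\]
The lemma follows because $1-r/p\le e^{-r/p}$ and, for $|\lambda|\le\frac12$,
\[
\frac1{1-\lambda}=1+\lambda+\frac{\lambda^2}{1-\lambda}\le e^{\lambda+2\lambda^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dyn}}

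\thmdyn*

\begin{proof}
Condition on $\theta_t$, and drop the index $t$. As $\tr M^{(m)}\le\tr M$, it suffices to prove the bounds with $M^{(m)}$. Taylor's theorem with $v=\mu+\Sigma^{1/2}g/\sqrt m$ gives
\[
|\Delta(f)+\eta\mu^Tv|\le\tfrac12\eta^2L\|v\|_2^2 .
\]
Expanding $v$, we obtain for each sign $\varepsilon=\pm1$
\begin{equation}\label{eq:taylor}
\varepsilon\big(\Delta(f)+\eta\|\mu\|_2^2\big)-\tfrac12\eta^2L\tr M^{(m)}
\;\le\;Y:=b^Tg+g^TAg-\tr A,
\end{equation}
where
\[
b=\frac{\eta(\eta L-\varepsilon)}{\sqrt m}\Sigma^{1/2}\mu,\qquad A=\frac{\eta^2L}{2m}\Sigma .
\]
Since $\E Y=0$, both bounds on the mean follow.

We have $\|A\|_F=\alpha_2$ and $\|A\|_2=\alpha_3$, while $\|b\|_2$ is $\alpha_1$ for $\varepsilon=1$ and $\beta_1$ for $\varepsilon=-1$. By \eqref{eq:taylor}, both tail bounds therefore reduce to
\[
P[Y\ge s]\le2e^{-u/144},\qquad
u=\min\Big(\frac{s^2}{\|b\|_2^2},\frac{s^2}{\|A\|_F^2},\frac{s}{\|A\|_2}\Big).
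\]
If $u\le1$ the right side exceeds one, and if $u=\infty$ then $Y=0$. So let $1<u<\infty$. Dividing $b$ and $A$ by $s$, we may take $s=1$. Then each of $\|b\|_2^2$, $\|A\|_F^2$ and $\|A\|_2$ is at most $1/u$. Put
\[
B=\frac u{36}\,(2A+bb^T),\qquad\text{so that}\qquad
\|B\|_2\le\frac1{12},\qquad
\|B\|_F\le\frac{2\sqrt u+1}{36}\le\frac{\sqrt u}{12}.
\]
Because $(b^Tg)^2\ge2b^Tg-1$, on the event $Y\ge1$ we have
\[
g^TBg-\tr B\;\ge\;\frac u{36}\big(2Y-1-\|b\|_2^2\big)\;\ge\;\frac{u-1}{36}.
\]
Lemma~\ref{lem:vol} with $r=\tr B+(u-1)/36$ now gives
\[
P[Y\ge1]\le\exp\Big(-\frac{u-1}{72}+\frac u{144}\Big)=e^{1/72}e^{-u/144}\le2e^{-u/144}.\qedhere
\]
\end{proof}

\subsection{The Segments in Assumption~\ref{as:hess}}\label{app:seg}

The following example, which plays no part in the proof, shows that a Hessian bound on $R(\theta_t)$ alone is not enough. Take $p=m=1$ and $\eta_t=\theta_t=1$, with the two sample losses $1+\theta^4/4\pm\theta/2$. Then $\mu_t=1$, $\Sigma_t=1/4$ and $R(\theta_t)=[-\frac12,\frac12]$. On this interval $|f''|\le L:=1$. However, $\theta_{t+1}=\pm\frac12$, so $\Delta_t(f)=-15/64$. This exceeds the upper bound $-1+5/8=-24/64$ that the theorem would give for the mean.

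\section{Generalization Bound: Proof of Theorem~\ref{thm:gen}}\label{app:gen}

\thmgen*

\begin{proof}
\emph{The good event.} Let $U_1,\dots,U_n$ be i.i.d.\ uniform on $(0,1)$, independent of the sample and the weights. For weights $w$, set
\[
K=\#\{i:U_i\le\ell(w;z_i)\},\qquad
r_w=\E_{z\sim\cD}\,\ell(w;z),\qquad
\pi_w(k)=\binom nk r_w^k(1-r_w)^{n-k}.
\]
For fixed $w$ and random $(S,U)$, the count $K$ has law $\pi_w$. Hence $\E_{S,U}[1/\pi_w(K)]$ is the number of $k$ with $\pi_w(k)>0$, which is at most $n+1$. By Tonelli's theorem and Markov's inequality, with probability at least $1-\delta$ over $S$,
\begin{equation}\label{eq:good}
\E_{w\sim\cP,\,U}\,\frac1{\pi_w(K)}\le\frac{n+1}\delta .
\end{equation}
This event does not involve $\theta$. Fix such an $S$ and any $\theta$ as in the theorem, and write $\cQ=\cQ_\theta$.

\emph{The bound.} For $x,y>0$, define the bounded random variable
\[
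F=K\ln x+(n-K)\ln y-n\big(r_wx+(1-r_w)y-1\big).
\]
One term of a binomial expansion is at most the whole sum, so
\[
\pi_w(K)\,x^Ky^{n-K}\le\big(r_wx+(1-r_w)y\big)^n\le e^{n(r_wx+(1-r_w)y-1)}.
\]
Thus $e^F\le1/\pi_w(K)$. Both $\cP$ and $\cQ$ have positive densities, so Jensen's inequality and \eqref{eq:good} give
\[
\E_{\cQ,U}\Big[F-\ln\frac{d\cQ}{d\cP}\Big]\le\ln\E_{\cP,U}\,e^F\le\ln\frac{n+1}\delta .
\]
From the Gaussian densities,
\[
\E_\cQ\ln\frac{d\cQ}{d\cP}
=\frac12\sum_{j=1}^p\Big[\ln(\sigma_j^2\nu_j)+\frac{(\theta[j]-\theta_0[j])^2}{\sigma_j^2}+\frac1{\sigma_j^2\nu_j}-1\Big]
\le\frac{\Gamma(\theta)}2,
\]
because $\sigma_j^2\nu_j\ge1$, with equality unless $H_f(\theta)[j,j]>1/\sigma_j^2$.

Write $a=\ell(\cQ,S)$ and $q=\ell(\cQ,\cD)$. Since $\E_{\cQ,U}K=na$ and $\E_\cQ r_w=q$, we have shown that
\[
\big[a\ln x-qx+a\big]+\big[(1-a)\ln y-(1-q)y+1-a\big]
\le\frac{\Gamma(\theta)}{2n}+\frac1n\ln\frac{n+1}\delta
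\]
for all $x,y>0$. The first bracket has supremum $a\ln(a/q)$: take $x=a/q$ if $a,q>0$, let $x\to0$ if $a=0$, and let $x\to\infty$ if $q=0<a$. The second bracket has the same form. The supremum of the left side is therefore $\kl(a\|q)$.

\emph{Invariance.} Let $\Lambda=\diag(d_j)$ be a rescaling. It multiplies $\theta[j]$, $\theta_0[j]$ and $\sigma_j$ by $d_j$. Differentiating $f(\Lambda w)=f(w)$ twice gives $H_f(\Lambda\theta)[j,j]=H_f(\theta)[j,j]/d_j^2$, so $\nu_j$ becomes $\nu_j/d_j^2$. Hence the index set and every term in $\Gamma$ are unchanged. The new posterior is the image of $\cQ_\theta$ under $\Lambda$. Since $\ell(\Lambda w;z)=\ell(w;z)$, both risks are unchanged as well.
\end{proof}

\end{document}
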